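\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cov}[1]{\|#1\|_{\Lambda_n^{-1}}}
\newcommand{\hPsi}{\widehat{\Psi}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\FOGAS}{\texttt{FOGAS}}

\title{Offline RL under Feature Coverage:\\ Few Passes Are No Better than Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how often an offline Reinforcement Learning algorithm has to read its data. The setting is a discounted linear MDP in which the data need only cover the expected feature vector of the optimal policy. Here the \FOGAS{} algorithm of Neu and Okolo attains error of order $n^{-1/2}$ while storing $O(d^2)$ numbers, but it sweeps through the $n$ transitions about $n$ times. We prove that polynomially many sweeps are necessary unless the memory is nearly linear in $n$. For every $\eta>0$ there is a $c>0$ such that any algorithm with $n^c$ passes and $S$ bits of memory has suboptimality at least $n^{-\eta}\min\{1,\sqrt{C/S}/(1-\gamma)\}$ on some MDP with two actions, dimension at most $n^\eta$ and feature coverage ratio at most $C$. Up to a factor $n^{O(\eta)}$, this is the error obtained by keeping the transitions that fit in memory and discarding the rest. The bound is thus tight in the memory, the coverage ratio and the horizon. Under the stronger coverage condition of pessimistic value iteration, logarithmically many passes and $\tO(d)$ bits suffice for fixed $\gamma$, so the two conditions are unconditionally separated in computational cost.
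\end{abstract}

\section{Introduction}\label{sec:intro}
We consider offline Reinforcement Learning (RL) in linear Markov Decision Processes (MDPs), where a policy has to be learned from $n$ logged transitions with the help of a known $d$-dimensional feature map $\varphi$. Guarantees for this problem depend on how well the covariance matrix $\Lambda_n$ of the logged features covers the optimal policy $\pi^*$. Pessimistic value iteration \citep{JYW21} pays for $\E_{\pi^*}\cov{\varphi}$, which requires the features visited by $\pi^*$ to be covered individually. \citet{ZWB21} showed that one can pay instead for $\cov{\E_{\pi^*}\varphi}$, which involves a single direction and allows uncovered components to cancel. This weaker requirement is known as \emph{feature coverage}.

For discounted MDPs, \citet{NO24} obtained the rate $n^{-1/2}$ under feature coverage with a simple method called \FOGAS{}. It stores only $O(d^2)$ numbers, but it runs for about $n$ iterations and each iteration sums over the whole dataset. Its authors ask whether the resulting $n^2$ running time can be substantially reduced. Polynomially many iterations are also used by the related methods of \citet{ZWB21}, \citet{GNOP24}, \citet{HT24} and \citet{GM24}, whereas value iteration needs only a logarithmic number. One may therefore hope that a better bonus or a better optimizer could combine feature coverage with a small number of sweeps.

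We show that this is impossible. With $S\le n$ bits of memory and fewer than polynomially many passes, the best attainable error is essentially that of a dataset of size $S$, however large $n$ is. The result allows unlimited computation between reads and uses no complexity-theoretic assumption. It holds with two actions, known rewards, and data collected at just five state-action pairs.

Our construction exploits two things that feature coverage permits. The first is cancellation. We arrange a chain of secrets so that the uncovered features of the optimal policy form a telescoping sum, and a learner can follow this chain at a rate of two links per pass. The second is extrapolation: the covered direction may be a \emph{difference} of logged features. We can therefore bury the informative transitions in noise that the optimal policy never meets. If a fraction $\delta$ of the transitions is informative, a learner that fails to follow the chain loses about $\delta$, while skipping a link takes about $1/\delta^2$ bits of memory. Section~\ref{sec:discussion} compares these ingredients with earlier work.

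\paragraph{Notation.} We write $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. For a positive semidefinite $\Lambda$, let $\|\theta\|_\Lambda^2=\theta^\top\Lambda\theta$ and $\|\lambda\|_{\Lambda^{-1}}=\sup\{\ip{\lambda}{\theta}:\|\theta\|_\Lambda\le1\}$. The latter is infinite outside the range of $\Lambda$. The symbol $\tO$ hides factors polylogarithmic in $n$, $d$ and the number of actions.

\section{Preliminaries}\label{sec:prelim}
An MDP has finite state and action sets of sizes $X,A\ge2$, rewards $r(x,a)\in[0,1]$, a transition matrix $P$, a discount factor $\gamma$ and an initial state $x_0$. A stationary policy $\pi$ has value functions $v^\pi$ and $q^\pi$, normalized discounted state-action occupancy measure $\mu^\pi$, and return $\rho(\pi)=(1-\gamma)v^\pi(x_0)\in[0,1]$. We follow the normalization of \citet{NO24}.

\begin{definition}[Linear MDP]\label{def:lin}
An MDP is linear if $r=\Phi\omega$ and $P=\Phi\Psi$, where $\Phi$ has rank $d$ and rows $\varphi(x,a)\in\R^d$. We require $\|\varphi(x,a)\|_2\le R$, $\|\omega\|_2\le\sqrt d$, and $\|\Psi v\|_2\le\sqrt d\,\|v\|_\infty$ for all $v\in\R^X$.
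\end{definition}

The dataset consists of fixed pairs $(X_i,A_i)$, $i\in[n]$, with independent next states $X_i'\sim P(\cdot|X_i,A_i)$. Let $\varphi_i=\varphi(X_i,A_i)$ and $\Lambda_n=\frac1n\sum_i\varphi_i\varphi_i^\top$. The \emph{feature occupancy} of $\pi$ is $\lambda^\pi=\Phi^\top\mu^\pi$, and its \emph{feature coverage ratio} is $\cov{\lambda^\pi}^2$. The ratio is at least $1$ because $\Phi\Psi\mathbf 1=\mathbf 1$. Adding a ridge term to $\Lambda_n$ can only decrease it, so our lower bound also applies to the regularized ratio of \citet{NO24}.

\begin{definition}[Learner]\label{def:learner}
A \emph{$(p,S)$-learner} knows $\Phi$, $\omega$, $\gamma$, $x_0$ and all pairs $(X_i,A_i)$, and has free access to a random seed. It reads $X_1',\dots,X_n'$ in order, $p$ times, while holding a memory in $\{0,1\}^S$. After each read, the new memory is an arbitrary function of the old memory, the state just read, the position, the pass and the seed. The output policy $\widehat\pi$ is an arbitrary function of the final memory and the seed.
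\end{definition}

\section{A memory--pass lower bound for offline RL in linear MDPs}\label{sec:main}
We first describe the hard MDPs and then state our results. Fix $\eta\in(0,1)$, an integer $S\ge1$, $C\ge10$ and $\gamma\in[1/2,1)$.

\paragraph{Parameters.} The following constants depend only on $\eta$. Let $q\ge1+12/\eta$ be an even integer and let $M=2^{100q^2(2+\lceil24/\eta\rceil)}$. Pick $\zeta\in(0,1/8]$ with $(eM/\zeta)^\zeta\le2$, and set $c=\eta\zeta/7$.

Throughout, $n$ is large enough in terms of $\eta$. Let $h$ be the largest multiple of $200$ with $N:=2^h\le n^{\eta/5}$, so that $N\ge n^{\eta/6}$. Set
\[
p=\lfloor n^c\rfloor,\quad k=4p+2,\quad K=N^{1/8},\quad \delta=\frac{1}{N^4\sqrt S},\quad \kappa=\min\Bigl\{1,\frac{\delta\sqrt C}{5(1-\gamma)}\Bigr\}.
\]
Let $D$ be the smallest even integer with $2^D\ge4k$. Then $D\le c\log_2n+7\le\zeta h$, and hence
\begin{equation}\label{eq:sizes}
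k\le N^{1/8},\qquad m:=\sum_{i=0}^{D}\binom{hM}{i}\le(eM/\zeta)^{\zeta h}\le N.
\end{equation}

\paragraph{Secrets and clauses.} A \emph{secret} is a matrix $w\in\{\pm1\}^{h\times M}$. A \emph{clause} $y=(i_t,\epsilon_t)_{t\in[h]}$ consists of indices $i_t\in[M]$ and signs $\epsilon_t\in\{\pm1\}$. Its \emph{pattern} and \emph{score} under $w$ are
\[
\chi_w(y)=(\epsilon_tw_{t,i_t})_{t\in[h]},\qquad s_w(y)=\Bigl(\frac1h\sum_{t=1}^h\epsilon_tw_{t,i_t}\Bigr)^D\in[0,1].
\]
Let $u(w)\in\{\pm1\}^m$ list all products of at most $D$ distinct entries of $w$. Expanding the power gives $s_w(y)=\ip{z(y)}{u(w)}$, where $z(y)$ does not depend on $w$ and $\|z(y)\|_1\le1$.

We link two secrets using a distribution whose existence is proved in Appendix~\ref{app:code}.

\begin{lemma}\label{lem:code}
There is a distribution $\tau$ on $\{\pm1\}^{2h}$ such that (i) any $h/100$ coordinates are jointly uniform, (ii) $\tau(\mathbf 1)=1/K$, and (iii) every $\chi\ne\mathbf 1$ in its support satisfies $|\frac1h\sum_{t\le h}\chi_t|\le\frac12$.
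\end{lemma}

The hard MDPs are indexed by secrets $w_1,\dots,w_k$, and $w_0$ denotes the all-ones matrix. For $l\in[k]$, define a distribution $P_l$ on pairs of clauses $(y,y')$ as follows. Draw the $2h$ indices uniformly, draw $\chi\sim\tau$ independently, and choose the signs so that $(\chi_{w_{l-1}}(y),\chi_{w_l}(y'))=\chi$. The pair is called a \emph{key} if $\chi=\mathbf 1$.

\paragraph{The MDP.} The states are $x_0$, three probe states $b_0,b_1,b_2$, two absorbing states $x_+,x_-$, and a \emph{decision state} $(l,y,y')$ for every \emph{level} $l\in[k]$ and every pair of clauses. The feature space has five coordinates with unit vectors $e_+,e_-,e_0,e_1,e_2$, followed by $k-1$ blocks of $m$ coordinates. The reward vector is $\omega=e_+$. With $c_l=1-l/k$, the rows of $\Psi$ are the following signed measures on states.
\begin{itemize}
\item Row $e_\pm$ is the point mass at $x_\pm$. Row $e_0$ is uniform on the decision states.
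\item Row $e_1$ draws an odd level $l$ uniformly and then $(y,y')\sim P_l$. Row $e_2$ does the same with even levels.
\item Row $i$ of block $l$ has mass $\frac14c_lu_i(w_l)$ at $x_+$ and the opposite mass at $x_-$.
\end{itemize}
Outside the decision states, both actions have the same features:
\begin{gather*}
\varphi(x_\pm)=e_\pm,\qquad\varphi(b_0)=e_0,\qquad\varphi(b_j)=(1-\delta)e_0+\delta e_j\quad(j=1,2),\\
\varphi(x_0)=\tfrac\kappa2(e_1+e_2)+(1-\kappa)e_-.
\end{gather*}
For $1\le l<k$, let $J_l$ embed $\R^m$ as block $l$. At the two ends, let $J_0z=\frac\gamma4\ip{z}{u(w_0)}(e_+-e_-)$ and $J_k=0$. The actions at $x=(l,y,y')$ have features
\begin{align*}
\varphi(x,\mathsf{skip})&=\tfrac12(e_++e_-)+\tfrac{\gamma}{8k}(e_+-e_-),\\
\varphi(x,\mathsf{take})&=\tfrac12(e_++e_-)+J_{l-1}z(y)-J_lz(y').
\end{align*}
To ensure that $\Phi$ has full rank, we add an unreachable state with feature $\frac12(e_++e_-)+e$ for each unit coordinate vector $e$ of the blocks.

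The dataset consists of five consecutive batches of transitions, from $b_1,b_2,b_0,x_+,x_-$ in this order, each of a fixed size at least $n/6$. Nothing that the learner is given in advance depends on $w_1,\dots,w_k$. We can now state our main result.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there are $c,B,n_0>0$ with the following property. For all $n\ge n_0$, $S\ge1$, $C\ge10$ and $\gamma\in[1/2,1)$, the MDPs above are linear with $A=R=2$, $d\le n^\eta$ and $X\le n^B$, and their optimal policies satisfy $\cov{\lambda^{\pi^*}}^2\le C$. Every $(\lfloor n^c\rfloor,S)$-learner has, on at least one of them,
\[
\E\bigl[\rho(\pi^*)-\rho(\widehat\pi)\bigr]\ \ge\ n^{-\eta}\,\min\biggl\{1,\ \frac{1}{1-\gamma}\sqrt{\frac CS}\biggr\}.
\]
\end{theorem}

The next proposition shows that the bound is tight and that it is specific to feature coverage. It adapts known algorithms to our model and is proved in Appendix~\ref{app:upper}.

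\begin{proposition}\label{prop:upper}
The following hold for all linear MDPs and all comparator policies $\pi$.
\begin{enumerate}
\item[(a)] A $(1,S)$-learner that simply stores a subset of the next states achieves
\[
\E[\rho(\pi)-\rho(\widehat\pi)]=\tO\biggl(\frac{d\,\cov{\lambda^\pi}}{1-\gamma}\sqrt{\frac{\log X}{S}+\frac1n}\biggr).
\]
\item[(b)] A learner with $\lceil\log n/(1-\gamma)\rceil$ passes and $\tO(d/(1-\gamma))$ bits achieves
\[
\E[\rho(\pi)-\rho(\widehat\pi)]=\tO\biggl(\frac{\E_{\mu^\pi}\cov{\varphi}}{(1-\gamma)^{3/2}}\sqrt{\frac dn}\biggr).
\]
\end{enumerate}
\end{proposition}

For $S\le n$, part (a) matches Theorem~\ref{thm:main} within a factor $\tO(n^{2\eta})$. Going from one pass to $n^c$ passes therefore gains almost nothing in the worst case.

The theorem also restricts methods that ignore the order of the data. A \emph{full-batch method} works in rounds. In each round it chooses some functions of a transition, based on the earlier answers, and receives their sums over the dataset. To model finite precision, the functions take integer values bounded by a fixed polynomial in $n$. Finite-precision versions of \FOGAS{} and of least-squares value iteration have this form.

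\begin{corollary}\label{cor:batch}
For all $a>0$ and $\eta'\in(0,1)$ there is a $c>0$ such that, for large $n$, no full-batch method with $n^c$ rounds and $n^{1-\eta'}$ sums in total has expected suboptimality at most $(d\log n)^a/\sqrt n$ on all instances with $A=R=2$, $\gamma=1/2$ and $\cov{\lambda^{\pi^*}}^2\le10$.
\end{corollary}
\begin{proof}
Keeping every sum takes $S=O(n^{1-\eta'}\log n)$ bits. Apply Theorem~\ref{thm:main} with $\eta=\eta'/(4a+4)$.
\end{proof}

A full-batch method that matches the guarantee of \FOGAS{} must thus use polynomially many rounds or evaluate $n^{2-\eta'}$ summands.

\section{Analysis}\label{sec:analysis}
The proof of Theorem~\ref{thm:main} has three parts. We check that the optimal policy is covered and that a good policy must recognize keys. We then show that a small memory cannot detect a level when both of its secrets are unknown. Finally, we show that the secrets can only be found in order. The lemmas are proved in Appendix~\ref{app:analysis}. In this section and that appendix, implicit constants depend only on $q$ and $B$, and so only on $\eta$.

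\subsection{Coverage and suboptimality}
Let $\mathrm{err}_l(\pi)$ be the probability that $\pi$ skips a key or takes a non-key at $(l,y,y')$, when $(y,y')\sim P_l$. Let $\mathrm{err}(\pi)=\frac1k\sum_l\mathrm{err}_l(\pi)$.

\begin{lemma}\label{lem:mdp}
For all secrets, the construction is a linear MDP with $R=2$. Every optimal policy has $\cov{\lambda^{\pi^*}}^2\le C$, and every policy $\pi$ has $\rho(\pi^*)-\rho(\pi)\ge\frac{\kappa}{64k}\,\mathrm{err}(\pi)$.
\end{lemma}

The blocks are not covered at all, but the keys of levels $l$ and $l+1$ make opposite contributions to block $l$ of $\lambda^{\pi^*}$.

\subsection{Hiding a single level}
Between two visits to one batch, the learner reads the other batches. We account for this by allowing its memory to be overwritten. A \emph{reader} is a deterministic procedure that makes at most $p$ passes over a sequence with $S$ bits of memory, as in Definition~\ref{def:learner}, except that each pass starts from an arbitrary function of the memories at the ends of the earlier passes. Its \emph{view} is the list of memories at the ends of its passes.

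\begin{lemma}\label{lem:hide}
Let $q\ge2$ be even, let $n\ge q^2$, and let $Q$ be a distribution on a set $\mathcal Z$ of size at most $n^B$, where $B\ge1$. Let $w$ be random, and let $g_w:\mathcal Z\to[-\beta,\beta]$ be such that $(1+g_w)Q$ is a distribution. Suppose that a symmetric relation $\sim$ on $\mathcal Z$ satisfies
\begin{enumerate}
\item[(a)] $Q\{z':z'\sim z\}\le n^{-4}$ for every $z$;
\item[(b)] $\E_w\prod_{i=1}^jg_w(z_i)=0$ whenever $1\le j\le q^2$ and $z_1\not\sim z_i$ for all $i\ge2$.
\end{enumerate}
Suppose also that $\sigma:=\beta\sqrt{pS}\le1$. Fix a reader of at most $n$ samples, and let $\mathrm{TV}_w$ be the total variation distance between its views on i.i.d.\ samples from $Q$ and from $(1+g_w)Q$. Then $\E_w\mathrm{TV}_w=O(\sigma+n^2\sigma^q)$.
\end{lemma}

The lemma allows $n$ to be much larger than $1/\beta^2$, so the two input distributions may be almost singular. The proof approximates the likelihood ratio of the view by its terms of degree at most $q$, recursively over subintervals of the data.

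\subsection{Hiding the chain}
Once $w_{l-1}$ is known, one can recognize the keys of level $l$ and average them to find $w_l$. Since odd and even levels are planted in different batches, this reveals two secrets per pass. The next lemma says that no learner is faster.

\begin{lemma}\label{lem:chain}
Let $w_1,\dots,w_k$ be independent and uniform, and let $\widehat\pi$ be the output of a $(p,S)$-learner. There is a random policy $\widetilde\pi$, independent of $(w_{2p+1},\dots,w_k)$, such that the laws of $(\widehat\pi,w_1,\dots,w_k)$ and $(\widetilde\pi,w_1,\dots,w_k)$ are within total variation distance $O(k/N)$.
\end{lemma}

\subsection{The proof of Theorem~\ref{thm:main}}
By~\eqref{eq:sizes}, we have $d=5+(k-1)m\le N^2\le n^\eta$. The number of states is at most $k(2M)^{2h}+d+1\le n^B$ for some $B=B(\eta)\ge1$. Lemma~\ref{lem:mdp} gives linearity and coverage.

Draw the secrets uniformly, and consider one of the $k/2$ levels $l\ge2p+2$. The pair $(w_{l-1},w_l)$ is uniform and independent of $\widetilde\pi$. In a draw from $P_l$, the $2h$ signs are the entries of $\chi$ multiplied by distinct bits of this pair. Hence $(\widetilde\pi,y,y')$ is independent of $\chi$, and so is the chosen action. A key has probability $1/K\le1/2$, so $\E\,\mathrm{err}_l(\widetilde\pi)\ge1/K$.

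The quantity $\mathrm{err}$ is a $[0,1]$-valued function of the policy and the secrets. Lemma~\ref{lem:chain} therefore gives
\[
\E\,\mathrm{err}(\widehat\pi)\ge\frac1{2K}-O\Bigl(\frac kN\Bigr)\ge\frac1{4K}.
\]
Using Lemma~\ref{lem:mdp} and $kK\le N^{1/4}$, we obtain
\[
\E[\rho(\pi^*)-\rho(\widehat\pi)]\ge\frac{\kappa}{256kK}\ge\frac{1}{1280N^{17/4}}\min\Bigl\{1,\frac{\sqrt{C/S}}{1-\gamma}\Bigr\}.
\]
For large $n$, the prefactor is at least $N^{-5}\ge n^{-\eta}$. Some choice of the secrets attains at least the average. \qed

\section{Discussion}\label{sec:discussion}

\paragraph{Relation with previous work.} Earlier lower bounds under feature coverage concern the sample size \citep{ZWB21,LMS22} or misspecification \citep{GM24}. We are not aware of one that concerns passes or memory. \citet{ZWB21} asked whether actor-critic methods have a provable advantage offline, and answered with an upper bound under feature coverage. Corollary~\ref{cor:batch} gives a converse. Value iteration with polylogarithmically many backups cannot attain that guarantee with any bonus computed from $\mathrm{poly}(d,\log n)$ sums over the data.

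Our chain is a form of pointer chasing \citep{NW93}. Hiding each pointer behind a second hard problem is an idea of \citet{ACK19}, and the slowly decreasing coefficients $c_l$ echo the lower bound of \citet{Nem94} for parallel optimization. For streaming linear programs, \citet{AKZ19} proved that $p$ passes require $\Omega(n^{1/(2p)})$ space, a bound that becomes trivial at $p=\log n$. The distributions $P_l$ are planted constraint distributions of the kind studied by \citet{FPV18}, and low-degree truncation of likelihood ratios is standard for such problems \citep{Hop18}.

The inverse-square threshold in Lemma~\ref{lem:hide} is familiar from learning parity with noise, where it was conjectured by \citet{GKLR21}. \citet{DH24} proved a multi-pass bound with any exponent below $4/3$ in place of $2$, and two recent preprints prove the conjecture \citep{LPNa,LPNb}. We do not claim this threshold as a new phenomenon. We need it for a different family of distributions, with many passes and overwritten memory, and so we prove it directly.

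\paragraph{Computational and statistical efficiency.} The exponent $c$ is small, and the number of passes that we exclude is a small power of $d$. Our result does not show that the $n$ iterations of \FOGAS{} are optimal, and it is compatible with a running time of $n\cdot\mathrm{poly}(d,\log n)$. It applies to methods that read a log in its recorded order, and to full-batch methods under any order. It does not apply to methods with random access to the data, or to stochastic updates on a shuffled log.

\paragraph{Data coverage assumptions.} When $\lambda^{\pi^*}$ is written in terms of the logged features, the coefficient of $\varphi(b_0)$ is negative; see Equation~\eqref{eq:lambda}. This is how the loss can be of order $\delta$ while the informative transitions are hidden in noise. Feature coverage permits this subtraction at a constant cost in the ratio.

\paragraph{Possible extensions.} It would be interesting to know whether less memory suffices when $\lambda^{\pi^*}$ is a nonnegative combination of logged features. The exact number of passes, as a function of $d$, at which a small memory stops being an obstacle is also left open.

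\appendix
\section{Missing proofs of Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}
Draw $a_1,\dots,a_{2h}$ independently and uniformly from $\mathbb F_2^{h/8}$, and let $\chi_t(\xi)=(-1)^{\ip{a_t}{\xi}}$ for $\xi\in\mathbb F_2^{h/8}$. For fixed $\xi\ne0$, these are independent uniform signs. By Hoeffding's inequality and a union bound, the probability that some $\xi\ne0$ has $|\frac1h\sum_{t\le h}\chi_t(\xi)|>\frac12$ is at most $2(2/e)^{h/8}$.

There are at most $(200e)^{h/100}\le2^{h/10}$ nonempty subsets of $[2h]$ of size at most $h/100$. For each, the corresponding vectors $a_t$ sum to zero with probability $2^{-h/8}$. For large $h$, we can therefore fix vectors for which neither kind of failure occurs. Any $h/100$ of them are then linearly independent, and the law of $\chi(\xi)$ for uniform $\xi$ has all three properties. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
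Let $H=1/(1-\gamma)$, and let $\B$ be the unit ball of the norm $\theta\mapsto\|\Phi\theta\|_\infty$. For $\varepsilon\le1$, it has an $\varepsilon$-net of size at most $(3/\varepsilon)^d$ in this norm.

\paragraph{Part (a).} Let $n'=\min\{n,\lfloor S/\lceil\log_2X\rceil\rfloor\}$. The claim is trivial if $n'<2d$. Otherwise we select a subset by a standard volume argument \citep[cf.][]{AB13}. Work in the span of the logged features, and choose $I\subseteq[n]$ of size $n'$ to maximize the determinant of $G=\sum_{j\in I}\varphi_j\varphi_j^\top$.

For $i\notin I$, let $G'=G+\varphi_i\varphi_i^\top$. Deleting the term $j$ from $G'$ multiplies its determinant by $1-\varphi_j^\top G'^{-1}\varphi_j$. These $n'+1$ quadratic forms sum to at most $d$, and by maximality the one for $j=i$ is smallest. It is thus at most $d/n'\le1/2$, and the Sherman--Morrison formula gives $\varphi_i^\top G^{-1}\varphi_i\le2d/n'$. Hence $\mathrm{tr}(G^{-1}n\Lambda_n)\le3dn/n'$. With $\Lambda=G/n'$, it follows that $\|\lambda\|_{\Lambda^{-1}}\le\sqrt{3d}\,\cov{\lambda}$ for all $\lambda$.

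The learner stores $(X_i')_{i\in I}$ and runs a pessimistic actor-critic method \citep{ZWB21,XCJMA21} on these samples. Let $T=n'\lceil\log A\rceil$, $\alpha=1/(H\sqrt{n'})$ and $v_{\theta,\pi}(x)=\sum_a\pi(a|x)\ip{\varphi(x,a)}{\theta}$. Consider the functions $v_{\theta,\pi}$ with $\theta\in H\B$ and $\pi$ a softmax policy with parameter in $T\B$. They are $1$-Lipschitz in $\theta$ and $O(H)$-Lipschitz in the policy parameter. By Lemma~\ref{lem:conc}, with probability $1-1/n'$ they all satisfy $\|(\hPsi-\Psi)v\|_\Lambda\le b$, for some $b=\tO(H\sqrt{d/n'})$.

For $t\in[T]$, let $\pi_t$ be the softmax policy with parameter $\alpha\sum_{t'<t}\theta_{t'}$. Let $\theta_t$ minimize $v_{\theta,\pi_t}(x_0)$ over $\theta\in H\B$ subject to $\|\omega+\gamma\hPsi v_{\theta,\pi_t}-\theta\|_\Lambda\le b$, with $\theta_t=0$ if this is infeasible. On the event above, the parameter of $q^{\pi_t}$ is feasible, so $(1-\gamma)v_{\theta_t,\pi_t}(x_0)\le\rho(\pi_t)$. Writing $\nu^\pi$ for the state marginal of $\mu^\pi$, the flow equation gives
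\begin{align*}
\rho(\pi)-(1-\gamma)v_{\theta_t,\pi_t}(x_0)={}&\ip{\lambda^\pi}{\omega+\gamma\Psi v_{\theta_t,\pi_t}-\theta_t}\\
&+\sum_x\nu^\pi(x)\bigl(v_{\theta_t,\pi}(x)-v_{\theta_t,\pi_t}(x)\bigr).
\end{align*}
The first term is at most $2b\|\lambda^\pi\|_{\Lambda^{-1}}$. By the regret bound for exponential weights \citep[Theorem~2.2]{CBL06}, the average of the second term over $t$ is at most $\frac{\log A}{\alpha T}+\frac{\alpha H^2}2\le2H/\sqrt{n'}$. Returning a uniformly random $\pi_t$ proves the claim, since the failure event contributes at most $1/n'$.

\paragraph{Part (b).} We use a monotone version of pessimistic value iteration \citep{JYW21} with $T=\lceil H\log n\rceil$ passes. Fix an $(H/n)$-net of $H\B$ and let $v_0=0$. In pass $t$, compute $\Lambda_n^{1/2}\hPsi v_{t-1}$ to accuracy $H/n$. This is a sum of $n$ vectors of norm at most $H$, so $O(d\log(nd))$ bits suffice. Store the net point $\theta_t$ that is closest in $\|\cdot\|_{\Lambda_n}$ to the resulting estimate of $\omega+\gamma\Psi v_{t-1}$, and define
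\[
f_t(x,a)=\bigl(\ip{\varphi(x,a)}{\theta_t}-5b\cov{\varphi(x,a)}\bigr)_+,\qquad v_t(x)=\max_{t'\le t}\max_af_{t'}(x,a).
\]
The total memory is $O(Td\log(nd))$ bits.

For any fixed $b$, there are $\exp(O(Td\log n))$ possible functions $v_t$, all with values in $[0,H]$. By Lemma~\ref{lem:conc}, we can choose $H/n\le b=\tO(H\sqrt{Td/n})$ to bound all their estimation errors with probability $1-1/n$. Since $\omega+\gamma\Psi v_{t-1}\in H\B$, this vector is then within $5b$ of $\theta_t$, and
\[
r+\gamma Pv_{t-1}-10b\cov{\varphi}\le f_t\le r+\gamma Pv_{t-1}.
\]
Let $\widehat\pi(x)$ be an action attaining $v_T(x)$. The upper inequality and $v_{t-1}\le v_T$ show that $v_T$ is at most its own Bellman backup under $\widehat\pi$, so $v_T\le v^{\widehat\pi}$. Unrolling the lower inequality along $\pi$ gives $\rho(\pi)-(1-\gamma)v_T(x_0)\le\gamma^T+10b\,\E_{\mu^\pi}\cov{\varphi}$, and $\gamma^T\le1/n$. \qed

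\section{Missing proofs of Section~\ref{sec:analysis}}\label{app:analysis}

\subsection{Proof of Lemma~\ref{lem:mdp}}
\paragraph{Validity.} The features of $x_0,b_j,x_\pm$ are convex combinations of coordinates whose rows are distributions. Each added unreachable state moves to $x_+$ with a probability in $[1/4,3/4]$, and otherwise to $x_-$.

At $x=(l,y,y')$, both actions also lead to $x_\pm$. For $\mathsf{skip}$, the reward and the probability of $x_+$ both equal $\frac12+\frac\gamma{8k}$. For $\mathsf{take}$, write $s=s_{w_{l-1}}(y)$ and $s'=s_{w_l}(y')$. If $l\ge2$, the reward is $\frac12$ and the probability of $x_+$ is $\frac12+\frac14(c_{l-1}s-c_ls')$. If $l=1$, they are $\frac12+\frac\gamma4s$ and $\frac12+\frac14(\gamma s-c_1s')$. All these numbers lie in $[0,1]$. Every feature has squared norm at most $3$ and every row of $\Psi$ has $\ell_1$ norm at most $1$, so Definition~\ref{def:lin} holds with $R=2$.

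\paragraph{Suboptimality.} Every policy has $(1-\gamma)v^\pi(x_+)=1$ and $v^\pi(x_-)=0$. Thus, for all $l\in[k]$,
\[
(1-\gamma)q^\pi(x,\mathsf{skip})=\tfrac12+\tfrac\gamma{8k},\qquad(1-\gamma)q^\pi(x,\mathsf{take})=\tfrac12+\tfrac\gamma4(c_{l-1}s-c_ls').
\]
A key has $s=s'=1$, so $c_{l-1}s-c_ls'=1/k$. Any other pair in the support of $P_l$ has $c_{l-1}s-c_ls'\le s\le2^{-D}\le1/(4k)$, by Lemma~\ref{lem:code}(iii). On this support it is therefore optimal to take exactly the keys, and the wrong action loses at least $\gamma/(16k)$ in normalized value. Level $l$ is reached only at time $1$, with probability $\kappa/k$ and with $(y,y')\sim P_l$. Hence $\rho(\pi^*)-\rho(\pi)\ge\frac{\gamma^2\kappa}{16k}\mathrm{err}(\pi)\ge\frac\kappa{64k}\mathrm{err}(\pi)$.

\paragraph{Coverage.} Let $\bar z(w)$ be the mean of $z(y)$ over the clauses with $\chi_w(y)=\mathbf 1$. Conditionally on a key at level $l$, the means of $z(y)$ and $z(y')$ are $\bar z(w_{l-1})$ and $\bar z(w_l)$. Under $\pi^*$, the keys of every level have the same total occupancy. Block $l$ of $\lambda^{\pi^*}$ is thus a multiple of $\bar z(w_l)-\bar z(w_l)=0$. What remains is
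\begin{equation}\label{eq:lambda}
\lambda^{\pi^*}=\frac{(1-\gamma)\kappa}{\delta}\Bigl(\tfrac12\varphi(b_1)+\tfrac12\varphi(b_2)-(1-\delta)\varphi(b_0)\Bigr)+a_+\varphi(x_+)+a_-\varphi(x_-),
\end{equation}
with $a_\pm\ge0$ and $a_++a_-\le1$. Each of these five states supplies at least a sixth of the data. By the Cauchy--Schwarz inequality, $\cov{\lambda^{\pi^*}}^2$ is at most six times the sum of the squared coefficients. This is at most $6(\frac32\cdot\frac C{25}+1)\le C$. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}
Run the reader on i.i.d.\ samples $Z_i$ from $Q$, independent of $w$. For an interval $I$ of positions, let $\Pi_I$ record the memory on entering and on leaving $I$ in every pass. It takes at most $2^s$ values, where $s=2pS$. Define
\begin{gather*}
F_I=\E\Bigl[\prod_{i\in I}(1+g_w(Z_i))\Bigm|\Pi_I,w\Bigr],\\
F_I^{(t)}=\E\Bigl[\sum_{T\subseteq I,\,|T|=t}\ \prod_{i\in T}g_w(Z_i)\Bigm|\Pi_I,w\Bigr],\qquad\bar F_I=\sum_{t=0}^qF_I^{(t)}.
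\end{gather*}
Note that $F_I\ge0$ and $F_I^{(0)}=1$. When $I$ is the whole sequence, $\Pi_I$ and the view determine each other. In that case $F_I$ is the likelihood ratio of the view, and $\E_w\mathrm{TV}_w=\E(1-F_I)_+$.

\paragraph{Step 1: the low-degree terms are small.} We claim that
\begin{equation}\label{eq:level}
\E\bigl[(F_I^{(t)})^q\bigr]=O(\sigma^{tq})\qquad\text{for all $I$ and }1\le t\le q.
\end{equation}
Given $\Pi_I$, draw $q$ conditionally independent copies $Z^1,\dots,Z^q$ of $(Z_i)_{i\in I}$, independently of $w$. The left side of~\eqref{eq:level} equals
\[
\E\sum_{T_1,\dots,T_q}\E_w\prod_{a=1}^q\prod_{i\in T_a}g_w(Z_i^a),
\]
where each $T_a$ ranges over the subsets of $I$ of size $t$.

Form a graph on $[q]\times I$ by joining distinct vertices whose samples are related. Each tuple $(T_1,\dots,T_q)$ specifies a set of $tq\le q^2$ vertices. By (b), its term vanishes if the induced subgraph has an isolated vertex. Otherwise the term is at most $\beta^{tq}$. It suffices to show that the expected number of tuples without isolated vertices is $O(s^{tq/2})$.

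First we bound the degrees. Each copy is marginally an i.i.d.\ sample from $Q$. Let $\Delta=\lceil B\rceil+q^2$. By (a), the probability that some $z\in\mathcal Z$ is related to at least $\Delta$ entries of some copy is at most $qn^Bn^{-3\Delta}\le n^{-q^2}$. Outside this event, all degrees are at most $q\Delta=O(1)$.

Next, order the vertices, and call a vertex \emph{marked} if it has an earlier neighbor. Let $\mathcal E$ be the event that at least $v=q(s+q^2)$ vertices are marked. Let $\varepsilon$ be the probability that $\mathcal E$ would have if the copies were independent. Exposing the vertices in order and using (a) gives
\[
\varepsilon\le(qn)^v(qn\cdot n^{-4})^v\le n^{-v}.
\]
Now consider a value of $\Pi_I$ that has probability $\alpha>0$. Given this value, the law of each copy is at most $1/\alpha$ times its marginal law. The probability that this value and $\mathcal E$ both occur is therefore at most $\min\{\alpha,\alpha^{1-q}\varepsilon\}\le\varepsilon^{1/q}$. Summing over the values gives $\Pr(\mathcal E)\le2^sn^{-v/q}\le n^{-q^2}$.

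Suppose that neither exceptional event occurs. A set of $tq$ vertices without isolated vertices has at most $tq/2$ components. The last vertex of each component is marked, and the component lies within distance $q^2$ of it. As the degrees are bounded, the set is determined up to $O(1)$ choices by a list of $tq/2$ marked vertices, with repetitions allowed. There are thus $O(v^{tq/2})=O(s^{tq/2})$ such sets. There are never more than $n^{q^2}$ tuples, so the exceptional events add at most $2$ to the expectation. This proves~\eqref{eq:level}. Since $q$ is even and $\sigma\le1$, it also follows that
\begin{equation}\label{eq:trunc}
\E|\bar F_I-1|^q=O(\sigma^q).
\end{equation}

\paragraph{Step 2: the truncation is nearly a lower bound.} Let $\mathsf e_I=\E(\bar F_I-F_I)_+$, which is zero when $|I|=1$. Split a longer interval $I$ into halves $I_0,I_1$, and abbreviate the subscripts $I_0,I_1$ to $0,1$.

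The pair $(\Pi_0,\Pi_1)$ determines $\Pi_I$. By induction over time, this pair takes a prescribed value exactly when three separate conditions hold. The samples in $I_0$ must map each prescribed entering memory to the prescribed leaving memory, and so must the samples in $I_1$. The samples outside $I$ must produce the prescribed memories entering $I$ from those leaving $I$ in earlier passes. Given $(\Pi_0,\Pi_1)$, the samples in the two halves are therefore independent. The samples in $I_j$ have the law of i.i.d.\ draws conditioned on their own condition, which is also their law given $\Pi_j$ alone. Hence
\[
F_I=\E[F_0F_1\mid\Pi_I,w],\qquad\bar F_I=\E[\bar F_0\bar F_1-U\mid\Pi_I,w],
\]
where $U$ is the sum of $F_0^{(t)}F_1^{(t')}$ over $t,t'\le q$ with $t+t'>q$. By~\eqref{eq:level} and the Cauchy--Schwarz inequality, $\E|U|=O(\sigma^q)$.

We next claim the pointwise inequality
\[
(\bar F_0\bar F_1-F_0F_1)_+\le2(\bar F_0-F_0)_++2(\bar F_1-F_1)_++4Y^q,\qquad Y=\max_j|\bar F_j-1|.
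\]
If $Y>1$, the left side is at most $(1+Y)^2\le4Y^q$, because $F_0F_1\ge0$. If $Y\le1$, then $\bar F_j$ and $G_j=\min\{F_j,\bar F_j\}$ lie in $[0,2]$. The left side is then at most
\[
\bar F_0\bar F_1-G_0G_1=\bar F_1(\bar F_0-G_0)+G_0(\bar F_1-G_1),
\]
which proves the claim.

Jensen's inequality and~\eqref{eq:trunc} now give $\mathsf e_I\le2\mathsf e_0+2\mathsf e_1+O(\sigma^q)$. The recursion has depth at most $\lceil\log_2n\rceil$, so $\mathsf e_I=O(n^2\sigma^q)$ for the whole sequence. Finally,
\[
\E(1-F_I)_+\le\E|1-\bar F_I|+\mathsf e_I=O(\sigma+n^2\sigma^q).\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:chain}}
The seed and the batches from $b_0,x_+,x_-$ are independent of the secrets and of the other two batches. We condition on them and absorb them into the update rules. The learner is then deterministic and acts in turns $l=1,\dots,2p$. It reads the batch from $b_1$ in odd turns and the batch from $b_2$ in even turns. We append idle turns $l=2p+1,\dots,k$, which leave the memory unchanged. The \emph{transcript} is the list of memories after the turns.

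\paragraph{Step 1: planting one more level.} For $-1\le l\le k$, take the next-state distribution of $b_1$ if $l$ is odd, and that of $b_2$ if $l$ is even. Define $Q_l$ by replacing each $P_{l'}$ with $l'>l$ in this distribution by the uniform distribution on pairs of clauses. Let $\bQ_l$ be the corresponding law of the whole batch. Then $Q_l$ depends only on $w_1,\dots,w_l$ and has full support on the decision states. The true batch laws are $\bQ_{k-1}$ and $\bQ_k$.

Fix $l\ge3$ and $w_1,\dots,w_{l-2}$, and let $w=(w_{l-1},w_l)$ be uniform. Level $l$ has mass $(1+\delta)/k$ under $Q_{l-2}$, spread uniformly. Thus $Q_l=(1+g_w)Q_{l-2}$, where $g_w$ vanishes outside level $l$ and
\[
g_w(l,y,y')=\frac{2\delta}{1+\delta}\Bigl(4^h\,\tau\bigl(\chi_{w_{l-1}}(y),\chi_{w_l}(y')\bigr)-1\Bigr).
\]
We verify the hypotheses of Lemma~\ref{lem:hide}. We may take $\beta=2\delta N^2$, so $\sigma=2\sqrt p/N^2\le1/N$. Call two states related if both have level $l$ and their indices agree in more than $h/(100q^2)$ of the $2h$ positions. A draw from $Q_{l-2}$ is related to a given state with probability at most
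\[
4^hM^{-h/(100q^2)}\le N^{-24/\eta}\le n^{-4},
\]
which gives (a).

For (b), we may assume that all the states have level $l$. Let $T$ be the set of positions at which $z_1$ shares its index with another $z_i$. Then $|T|\le h/100$. The bits of $w$ that $z_1$ reads outside $T$ are read by no other $z_i$. Averaging over these bits turns $4^h\tau(\cdot)$ into $2^{|T|}$ times the marginal probability of the pattern on $T$. This equals $1$ by Lemma~\ref{lem:code}(i), so the product has mean zero.

Finally, $n^2N^{-q}\le1/N$ by the choice of $q$. Lemma~\ref{lem:hide} shows that, for every reader chosen independently of $w$,
\begin{equation}\label{eq:onelevel}
\E_w\,\mathrm{TV}\bigl(\text{view under }\bQ_{l-2},\ \text{view under }\bQ_l\bigr)=O(1/N).
\end{equation}

\paragraph{Step 2: a simulation.} Given a transcript, let $E_l$ be the set of batches that reproduce its memory transitions in turns $l,l-2,l-4,\dots$. Let $E_{-1}$ and $E_0$ contain all batches. In the \emph{simulated run}, turn $l$ is executed on a fresh batch drawn from $\bQ_l$ conditioned on $E_{l-2}$. Let $\widetilde\pi$ be its output. It is determined after turn $2p$, so it is independent of $(w_{2p+1},\dots,w_k)$.

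Given the secrets, the real and simulated probabilities of a realizable transcript are
\[
\bQ_{k-1}(E_{k-1})\,\bQ_k(E_k)\qquad\text{and}\qquad\prod_{l=1}^k\frac{\bQ_l(E_l)}{\bQ_l(E_{l-2})},
\]
respectively. Their ratio is $\prod_{l=1}^k\Gamma_l$, where $\Gamma_l=\bQ_l(E_{l-2})/\bQ_{l-2}(E_{l-2})$ and $\Gamma_1=\Gamma_2=1$. Write $\widetilde\E$ for expectation over the secrets and the simulated run. The total variation distance between the two joint laws of the secrets and the transcript is
\begin{align*}
\widetilde\E\Bigl(1-\prod_l\Gamma_l\Bigr)_+&\le\widetilde\E\Bigl[1-\prod_l\min\{\Gamma_l,1\}\Bigr]
=\sum_{l=3}^k\widetilde\E\Bigl[(1-\Gamma_l)_+\prod_{l'<l}\min\{\Gamma_{l'},1\}\Bigr]\\
&\le\sum_{l=3}^k\widetilde\E\bigl[(1-\Gamma_l)_+\,\Gamma_{l-2}\Gamma_{l-4}\cdots\bigr].
\end{align*}

\paragraph{Step 3: bounding each term.} The $l$th integrand depends only on the secrets and the first $l-2$ turns. Multiply the simulated probability of these turns by $\Gamma_{l-2}\Gamma_{l-4}\cdots$. The factors with the parity of $l$ telescope to $\bQ_{l-2}(E_{l-2})$, and the other factors are unchanged. The $l$th term is therefore the expectation of $(1-\Gamma_l)_+$ in a hybrid run of $l-2$ turns. In that run, the batch with the parity of $l$ is drawn once from $\bQ_{l-2}$, while the other batch is still simulated.

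The hybrid run uses only $w_1,\dots,w_{l-2}$. Condition on these secrets and on the coins used to simulate the other batch. The run is then a reader of the first batch, and this reader is independent of $(w_{l-1},w_l)$. The set $E_{l-2}$ consists of the batches that give the observed view, so $\Gamma_l$ is the likelihood ratio of that view. By~\eqref{eq:onelevel}, the term is $O(1/N)$. Summing over $l$ completes the proof, since the output is a function of the transcript. \qed

\section{Auxiliary Lemmas}
\begin{lemma}\label{lem:conc}
Consider $n'$ fixed state-action pairs with covariance matrix $\Lambda$ and independent next states. Let $\hPsi v=\frac1{n'}\Lambda^+\sum_i\varphi_iv(X_i')$, where $\Lambda^+$ is the pseudoinverse. Suppose that $\mathcal V\subseteq[-H,H]^X$ has an $(H/n')$-net of size $L$ in the supremum norm. Then, with probability at least $1-1/n'$,
\[
\sup_{v\in\mathcal V}\|(\hPsi-\Psi)v\|_\Lambda=O\Bigl(H\sqrt{(d+\log(n'L))/n'}\Bigr).
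\]
\end{lemma}
\begin{proof}
The quantity $\sqrt{n'}\|(\hPsi-\Psi)v\|_\Lambda$ is the length of the projection of the vector $(v(X_i')-(Pv)(X_i,A_i))_i$ onto a fixed subspace of dimension at most $d$. The entries of this vector are independent, centered and bounded by $2H$. Apply Hoeffding's inequality in each direction of a $\frac12$-net of the unit sphere of the subspace, which has size at most $5^d$. Then take a union bound over these directions and over the net of $\mathcal V$. Passing from the net to $\mathcal V$ adds at most $2H/n'$.
\end{proof}

\end{document}
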